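# A Sequential Testing Approach to Active Regression with Exact Rates over Besov Balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax rate of nonparametric regression over Besov balls $B^s_{p,\tau}([0,1]^d)$, with $1\le p<\infty$ and $s>d/p$, under every $L_q$ loss when the design points are chosen sequentially. For $q\ge p+2sp/d$, every design fixed in advance has error at least of order $(\log n/n)^\alpha$. We show that sequential design removes the logarithm entirely when $q>p+2sp/d$, which includes the supremum norm. On the line $q=p+2sp/d$ it removes the logarithm if $\tau<p$. If $\tau\ge p$, the exact rate is $(\log\log n/n)^\alpha(\log n)^{(1-p/\tau)/q}$. Above this line, not knowing the smoothness costs exactly a factor $(\log\log n)^\alpha$, although it costs nothing under a uniform design. The upper bounds come from one elimination algorithm with $O(\log\log n)$ batches. The iterated-logarithm lower bounds combine a maximal inequality for the design with a second moment calculation on a stopped experiment.

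## 1 Introduction

Suppose that an unknown function on the unit cube, say the response surface of a physical process, can be measured $n$ times in noise. The function is smooth on average, but it may have a few narrow peaks at unknown places. The usual approach is to measure on a regular grid and keep the wavelet coefficients that stand out from the noise. A peak could be in any of polynomially many locations, so a coefficient must exceed the noise level by a factor of $\sqrt{\log n}$ before it can be trusted. When the loss is sensitive to peaks, this factor appears in the minimax rate [1, 2].

An experimenter who measures sequentially can return to a suspicious location and check it. Such *active* designs are known to help for functions with special structure, such as piecewise constant functions, and not to help for Hölder functions [5]. Besov and Sobolev balls are the standard models of uneven smoothness. For these, active designs cannot change the power of $n$ in the rate (see [6] for the supremum norm). This leaves open whether they improve the rate at all, and if so by how much.

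This paper answers both questions. The cost of not knowing *where* the peaks are can always be removed. The cost of not knowing *how wide* they are cannot, and it takes the form of an iterated logarithm.

### 1.1 Problem Statement

At each time $t\le n$, an algorithm chooses $X_t\in[0,1]^d$ using its past observations and internal randomness. It then observes $Y_t=f(X_t)+\xi_t$, where the $\xi_t$ are independent $N(0,1)$. At the end it outputs an estimate $\widehat f$. The algorithm is *passive* if it chooses all the $X_t$ before seeing any response.

Fix a tensor-product, boundary-corrected orthonormal wavelet basis $\{\psi_\lambda\}$ of $L_2([0,1]^d)$ [16], with regularity exceeding every value of $s$ considered. Let $\Lambda_0,\Lambda_1,\dots$ be its levels, with the scaling functions placed in $\Lambda_0$. Let $\mathcal D_l$ be the partition of the cube into dyadic cubes of side $2^{-l}$. There are integers $C_0,l_0$ with the following standard properties.

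- **(W1)** $|\Lambda_j|\le C_02^{jd}$. For $\lambda\in\Lambda_j$ we have $\|\psi_\lambda\|_\infty\le C_02^{jd/2}$, and $\psi_\lambda$ vanishes outside a union $U_\lambda$ of at most $C_0$ cubes of $\mathcal D_j$. Each cube of $\mathcal D_j$ lies in at most $C_0$ of these sets.
- **(W2)** Every $Q\in\mathcal D_l$ contains the support of a wavelet $\psi_Q$ of level $l+l_0$.

Write $\theta_\lambda=\langle f,\psi_\lambda\rangle$ and $\theta_j=(\theta_\lambda)_{\lambda\in\Lambda_j}$. Throughout, $1\le p<\infty$, $0<\tau\le\infty$, $1\le q\le\infty$ and $s>d/p$. Set

$$a=s+\frac d2-\frac dp,\qquad \beta=\frac d2-\frac dq,\qquad q^*=p+\frac{2sp}{d},\qquad \alpha=\frac12\Big(1-\frac\beta a\Big)=\frac{s-d/p+d/q}{2(s-d/p)+d}.$$

**Definition 1 (Besov ball).** Let $b_j=2^{ja}\|\theta_j\|_p$. The ball $\mathcal B^s_{p,\tau}$ consists of the functions $f=\sum_\lambda\theta_\lambda\psi_\lambda$ with $\|(b_j)_{j\ge0}\|_{\tau}\le1$.

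This sequence norm is equivalent to the usual Besov norm [17]. By (W1), every $f$ in the ball satisfies $\|f\|_\infty\le C_0^2/(1-2^{d/p-s})$.

**Definition 2 (Minimax risk).** The active minimax risk is

$$R_n=\inf\ \sup_{f\in\mathcal B^s_{p,\tau}}\mathbb E_f\|\widehat f-f\|_q,$$

where the infimum is over algorithms that never make more than $n$ queries. Restricting to passive algorithms defines $R_n^{\rm pas}$.

**Definition 3 (Zones).** The parameters are *dense* if $q<q^*$, *critical* if $q=q^*$, and *sparse* if $q>q^*$.

The sparse zone is the one where $q\beta>ap$. On the critical line, $q\beta=ap$ and $2\alpha=1-p/q$. In both cases $q>p+2$, so $\beta>0$ and $\alpha<1/2$.

**Remark 1 (Normalization).** Noise can be reduced by repeating queries and increased by adding more. So a different fixed noise level, a different radius, or an equivalent norm changes only the constants in our results.

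### 1.2 Contributions and Informal Summary of Main Results

| Zone | Every passive design needs | Exact active rate |
|---|---|---|
| Sparse | $(\log n/n)^\alpha$ | $n^{-\alpha}$ (Theorem 1) |
| Critical, $\tau\ge p$ | $(\log n/n)^\alpha(\log n)^{(1-p/\tau)/q}$ | $(\log\log n/n)^\alpha(\log n)^{(1-p/\tau)/q}$ (Theorem 2) |
| Critical, $\tau<p$ | $(\log n/n)^\alpha$ | $n^{-\alpha}$ (Theorem 3) |
| Sparse, $s$ unknown | $(\log n/n)^\alpha$ | $(\log\log n/n)^\alpha$ (Theorem 4) |

*Table 1: Rates up to constants. In the dense zone, active and passive designs share the rate $n^{-s/(2s+d)}$ (Appendix H).*

Table 1 shows that active sampling beats every passive design by an unbounded factor exactly when $q\ge q^*$. Each entry in its last column is a matching upper and lower bound. To our knowledge, these are the first results in which sequential design improves the minimax rate over a full Besov or Sobolev ball, with no further assumption on the function.

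The iterated logarithms come from Lemma 2, a lower bound for locating a bump of unknown position and width. It holds for arbitrary sequential designs and against an arbitrary background function.

### 1.3 Related work

The passive theory is classical. Nemirovskii [1] found the change of regime at $q^*$ for Sobolev balls. Donoho, Johnstone, Kerkyacharian and Picard [2] and Lepski, Mammen and Spokoiny [3] treated Besov balls. They attain $(\log n/n)^\alpha$ in the sparse zone without knowing the smoothness. DeVore et al. [4] recently gave rates that also track the noise level.

For active regression, Castro, Willett and Nowak [5] proved that there is no gain over Hölder balls and a polynomial gain for piecewise constant functions. Gains are also known for boundary fragments [7] and for individual convex functions [8]. The closest work is that of Bull [6], who studies the supremum norm in one dimension. He shows that Besov sparsity alone does not improve the polynomial order of the rate. He then obtains polynomial gains under an additional *detectability* condition, which ties fine-scale features to coarser ones. We impose no such condition, so a peak may leave no trace at any other level.

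In a sparse vector model, repeatedly discarding coordinates that look null removes the logarithm from the signal strength needed for detection and support recovery [9, 10]. Arias-Castro, Candès and Davenport [11] showed that no more than a logarithm can be gained in estimation. Our elimination step is of the kind used in [9, 10]. Jamieson and Jain [12] combine adaptive sampling with the Benjamini–Hochberg rule [13]. We use two of their techniques: each non-null is analyzed through one event covering all of its measurements, with no union bound over non-nulls, and the size of the selected set determines how much evidence is required. The link between false discovery control and passive estimation is due to [14].

These vector results concern a single scale. Regression has about $\log n$ scales that share one sample, and their interaction decides the last three rows of Table 1. Mixing over scales also produces an iterated logarithm in Spokoiny's lower bound for adaptive testing [15]. That argument relies on different levels being orthogonal under the design, which a sequential design need not respect.

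## 2 Algorithm and Discussion

Let $M$ be a known bound on $\|f\|_\infty$ and put $D=2^d$. Let $m=D^{J_*}$ be the largest power of $D$ with $2(C_0+2)m\le n$. We estimate only the levels $j\le J_*$.

The *cells of round $i$* are the $mD^i$ cubes of $\mathcal D_{J_*+i}$. Querying a cell means querying a uniformly random point in it. If every round-$i$ cell in $U_\lambda$ has been queried once, we can form

$$\widehat\theta_{\lambda,i}=\frac1{mD^i}\sum_{\text{cells in }U_\lambda}Y\,\psi_\lambda(X).$$

Define $\epsilon^2=2(1+M^2)C_0^3/m$, so that $\epsilon$ is of order $n^{-1/2}$. Appendix A shows that

$$\mathbb P\big(|\widehat\theta_{\lambda,i}-\theta_\lambda|\ge u\epsilon\big)\le2\exp(-D^iu^2)\qquad\text{for all }u>0.\tag{1}$$

> **Algorithm 1.**
>
> **Input:** $n$, $M$, and numbers $\pi_j,\rho_j$ for $0\le j\le J_*$, with $\sum_j\pi_j\le1$ and $(\log n)^{-3}\le\pi_j\le\rho_j\le1$.
>
> **Initialize:** Let $A=16C_0D$, and let $I$ be the least integer with $D^I\ge\log^2n$. Set
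> $$h_j=2\sqrt{\log(A\rho_j/\pi_j)},\qquad K_{j,i}=\pi_j2^{jd}(2D)^{-i-1}.$$
> Put each $\lambda\in\Lambda_j$ into $S_j$ independently with probability $\rho_j$. Declare every level *open*.
>
> **For** $i=0,1,\dots,I$:
> 1. **Query** each round-$i$ cell that lies in $U_\lambda$ for some $\lambda\in S_j$ with $j$ open.
> 2. **Delete** from $S_j$, for each open $j$, every $\lambda$ with $|\widehat\theta_{\lambda,i}|<h_j\epsilon$.
> 3. **Close** each open level $j$ for which $|S_j|>K_{j,i}$.
>
> **Refit:** Query all round-$0$ cells afresh to obtain new estimates $\widehat\theta'_\lambda$.
>
> **Output:** $\widehat f=\sum_{j\le J_*}\sum_{\lambda\in S_j}\widehat\theta'_\lambda\psi_\lambda$.

The weight $\pi_j$ is the share of the follow-up budget given to level $j$. We take $\rho_j=1$ except in one pilot run described below. The algorithm uses $I+2=O(\log\log n)$ batches.

### 2.1 Controlling false discoveries

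Let $k_j(u)=|\{\lambda\in\Lambda_j:|\theta_\lambda|>u\epsilon\}|$. Call $\lambda\in\Lambda_j$ *null* if $|\theta_\lambda|\le h_j\epsilon/2$.

The cap $K_{j,i}$ serves two purposes. A set below the cap is cheap enough to measure again. A set above the cap is too large to be explained by noise, so at least half of it is likely to be non-null, and it can be kept as it stands.

**Lemma 1.** *Algorithm 1 makes at most $n/2$ queries. There is a constant $c>0$ such that, for large $n$ and every $f$ with $\|f\|_\infty\le M$, the final sets satisfy the following.*

*(a) $\mathbb E|S_j|\le2\rho_jk_j(h_j/2)+r_j$. Here $r_j=C_0\log^9n$ if $2^{jd}<\log^9n$, and $r_j=e^{-c\log^2n}$ otherwise.*

*(b) Let $\lambda\in\Lambda_j$ have $|\theta_\lambda|=z\epsilon$ with $z\ge2h_j$. The event*
$$G_\lambda=\{|\widehat\theta_{\lambda,i}-\theta_\lambda|<|\theta_\lambda|/2\text{ for all }i\le I\}$$
*fails with probability at most $4e^{-z^2/4}\le1/2$. If $G_\lambda$ holds and $\lambda$ starts in $S_j$, then $\lambda$ is never deleted.*

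In the definition of $G_\lambda$, all cells of all rounds are regarded as sampled in advance, as explained in Appendix A.

### 2.2 Dividing the budget among scales

By Lemma 1, the algorithm behaves like an oracle that keeps the level-$j$ coefficients larger than about $\epsilon\sqrt{\log(A/\pi_j)}$. This threshold does not depend on the number of locations. It remains to choose the weights.

In the sparse zone, the risk is dominated by the levels near $J_0=\lfloor a^{-1}\log_2(1/\epsilon)\rfloor$. We therefore use

$$w_j=\tfrac14(1+|j-J_0|)^{-2},$$

which gives constant thresholds on the levels that matter.

If $s$ is unknown, so is $J_0$. On the critical line, about $\log n$ levels matter equally. In both cases we use $\pi_j=1/(J_*+1)$, which gives thresholds of order $\sqrt{\log\log n}$.

On the critical line with $\tau<p$, any one function is difficult on only a few levels. A pilot run with $\rho_j=\pi_j=w_j$ examines a random subset of each level at a constant threshold. Its discovery counts show where the main run should spend its budget.

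### 2.3 The cost of an unknown scale

At a constant threshold, noise makes a constant fraction of each level look suspicious. Over $L$ levels, the suspicious regions cover almost the whole cube unless the threshold is of order $\sqrt{\log L}$. The next lemma shows that no design avoids this cost. Let $C_1=C_02^{l_0d/2}$ and $c_1=1/(4C_1)$.

**Lemma 2.** *Let $\mathcal L$ be a set of $L\ge10^4$ nonnegative integers. Suppose an algorithm makes at most $n$ queries and always outputs sets $\widehat S_l\subseteq\mathcal D_l$ with $|\widehat S_l|\le2^{ld}/(8L)$ for $l\in\mathcal L$. Then, for every bounded $f_0$ and every $0<t\le c_1\sqrt{(\log L)/n}$,*

$$\frac1L\sum_{l\in\mathcal L}2^{-ld}\sum_{Q\in\mathcal D_l}\mathbb P_{f_0+t\psi_Q}(Q\in\widehat S_l)\le\frac38.\tag{2}$$

For most points $x$, no dyadic cube containing $x$ receives more than eight times its share of the queries. Until one does, the wavelets attached to the cubes containing $x$ are nearly orthogonal under the design, however it was chosen. A bump at a random one of these scales then leaves too little evidence to attract further queries.

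## 3 Main Results

We write $\lesssim$, $\gtrsim$ and $\asymp$ for relations that hold for all large $n$, with constants depending only on $s,p,\tau,q,d,M$ and the basis. All proofs are in the appendix. We start with the zone where the whole logarithm can be removed.

**Theorem 1 (Sparse zone).** *If $q^*<q\le\infty$, then $R_n\asymp n^{-\alpha}$. Algorithm 1 with $\pi_j=w_j$ attains this rate.*

The rate does not depend on $\tau$. It therefore also holds for Sobolev balls, since $B^s_{p,1}\subseteq W^{s,p}\subseteq B^s_{p,\infty}$.

**Theorem 2 (Critical line, $\tau\ge p$).** *If $q=q^*$ and $\tau\ge p$, then*

$$R_n\asymp\Big(\frac{\log\log n}{n}\Big)^{\alpha}(\log n)^{(1-p/\tau)/q}.$$

*Algorithm 1 with $\pi_j=1/(J_*+1)$ attains this rate.*

Here the iterated logarithm is present even though the class is known. The hardest functions have peaks at many scales at once.

**Theorem 3 (Critical line, $\tau<p$).** *If $q=q^*$ and $\tau<p$, then $R_n\asymp n^{-\alpha}$. Two consecutive runs of Algorithm 1 attain this rate.*

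The procedures in Theorems 1 and 3 depend on the smoothness. Our last theorem gives the price of not knowing it in the sparse zone.

**Theorem 4 (Unknown smoothness).**

*(a) Algorithm 1 with $\pi_j=1/(J_*+1)$ does not use $s,p,\tau$ or $q$. For all sparse parameters whose ball is uniformly bounded by $M$, its worst-case risk is $\lesssim(\log\log n/n)^\alpha$.*

*(b) Fix $p,\tau,q$ and a compact interval $[s_1,s_2]$ of values of $s$ in the sparse zone. There are $c,C>0$ such that, for large $n$, every algorithm with at most $n$ queries satisfies*

$$\sup_{f\in\mathcal B^s_{p,\tau}}\mathbb E_f\|\widehat f-f\|_q\ge c\Big(\frac{\log\log n}{n}\Big)^{\alpha(s)}$$

*for all $s\in[s_1,s_2]$ outside a set of Lebesgue measure at most $C/\sqrt{\log n}$.*

The exceptional set is needed, because by Theorem 1 an algorithm can be tuned to any one value of $s$.

## 4 Examples

Take the unit ball of $H^1[0,1]=B^1_{2,2}$, for which $q^*=6$. For $q<6$, active and passive designs both have rate $n^{-1/3}$. At $q=6$, passive designs need $(\log n/n)^{1/3}$, while the active rate is $(\log\log n/n)^{1/3}$. In the supremum norm, passive designs need $(\log n/n)^{1/4}$, while the active rate is $n^{-1/4}$.

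More generally, the reproducing kernel Hilbert space of the Matérn kernel with smoothness $\nu$ is $B^{\nu+d/2}_{2,2}$, with an equivalent norm. By Theorem 1, its unit ball can be learned in the supremum norm at rate $n^{-\nu/(2\nu+d)}$. A maximizer of $\widehat f$ has simple regret at most $2\|\widehat f-f\|_\infty$. This matches the lower bound of order $n^{-\nu/(2\nu+d)}$ for kernel bandit optimization [19], without the logarithmic factors in upper bounds such as [20]. On this class, learning the whole function uniformly has the same minimax rate as finding its maximum.

## References

[1] A. Nemirovskii. Nonparametric estimation of smooth regression functions. *Soviet J. Comput. Systems Sci.*, 1985.

[2] D. Donoho, I. Johnstone, G. Kerkyacharian and D. Picard. Wavelet shrinkage: asymptopia? *J. Roy. Statist. Soc. B*, 1995.

[3] O. Lepski, E. Mammen and V. Spokoiny. Optimal spatial adaptation to inhomogeneous smoothness: an approach based on kernel estimates with variable bandwidth selectors. *Ann. Statist.*, 1997.

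[4] R. DeVore, R. Nowak, R. Parhi, G. Petrova and J. Siegel. Optimal recovery meets minimax estimation. arXiv:2502.17671, 2025.

[5] R. Castro, R. Willett and R. Nowak. Faster rates in regression via active learning. *NIPS*, 2005.

[6] A. Bull. Spatially-adaptive sensing in nonparametric regression. *Ann. Statist.*, 2013.

[7] A. Korostelev. On minimax rates of convergence in image models under sequential design. *Statist. Probab. Lett.*, 1999.

[8] M. Simchowitz, K. Jamieson, J. Suchow and T. Griffiths. Adaptive sampling for convex regression. arXiv:1808.04523, 2018.

[9] J. Haupt, R. Castro and R. Nowak. Distilled sensing: adaptive sampling for sparse detection and estimation. *IEEE Trans. Inform. Theory*, 2011.

[10] M. Malloy and R. Nowak. Sequential testing for sparse recovery. *IEEE Trans. Inform. Theory*, 2014.

[11] E. Arias-Castro, E. Candès and M. Davenport. On the fundamental limits of adaptive sensing. *IEEE Trans. Inform. Theory*, 2013.

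[12] K. Jamieson and L. Jain. A bandit approach to multiple testing with false discovery control. *NeurIPS*, 2018.

[13] Y. Benjamini and Y. Hochberg. Controlling the false discovery rate. *J. Roy. Statist. Soc. B*, 1995.

[14] F. Abramovich, Y. Benjamini, D. Donoho and I. Johnstone. Adapting to unknown sparsity by controlling the false discovery rate. *Ann. Statist.*, 2006.

[15] V. Spokoiny. Adaptive hypothesis testing using wavelets. *Ann. Statist.*, 1996.

[16] A. Cohen, I. Daubechies and P. Vial. Wavelets on the interval and fast wavelet transforms. *Appl. Comput. Harmon. Anal.*, 1993.

[17] E. Giné and R. Nickl. *Mathematical Foundations of Infinite-Dimensional Statistical Models*. Cambridge University Press, 2016.

[18] V. Temlyakov. The best $m$-term approximation and greedy algorithms. *Adv. Comput. Math.*, 1998.

[19] J. Scarlett, I. Bogunovic and V. Cevher. Lower bounds on regret for noisy Gaussian process bandit optimization. *COLT*, 2017.

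[20] S. Vakili, N. Bouziani, S. Jalali, A. Bernacchia and D. Shiu. Optimal order simple regret for Gaussian process bandits. *NeurIPS*, 2021.

[21] S. Janson. Large deviations for sums of partly dependent random variables. *Random Structures Algorithms*, 2004.

## A Analysis Preliminaries

Draw in advance an independent pair $(X,Y)$ for every cell of every round, including the refit. The algorithm reveals only the pairs that it queries. All the $\widehat\theta_{\lambda,i}$ are then defined, and their laws do not depend on the algorithm's decisions.

**Proof of (1).** The set $U_\lambda$ is a union of at most $C_0mD^i2^{-jd}$ round-$i$ cells, each of volume $1/(mD^i)$. Hence $\widehat\theta_{\lambda,i}$ is unbiased. By conditioning on $X$ and then applying Hoeffding's lemma, each centered summand $Y\psi_\lambda(X)$ is sub-Gaussian with variance proxy $(1+M^2)C_0^22^{jd}$. The summands are independent, so $\widehat\theta_{\lambda,i}$ has variance proxy at most $(1+M^2)C_0^3/(mD^i)=\epsilon^2/(2D^i)$. ∎

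**Dependence.** By (W1), each $U_\lambda$ meets at most $\chi:=C_0^2$ sets $U_{\lambda'}$ of the same level, itself included. So $\Lambda_j$ splits into $\chi$ classes, within each of which the sets $U_\lambda$ are disjoint. Within a class, the data attached to different indices are mutually independent.

**Norms.** By (W1) and Hölder's inequality, for any vector $e_j=(e_\lambda)_{\lambda\in\Lambda_j}$, any function $g$ and any $\lambda\in\Lambda_j$,

$$\Big\|\sum_{\lambda\in\Lambda_j}e_\lambda\psi_\lambda\Big\|_q\lesssim2^{j\beta}\|e_j\|_q,\qquad\|g\|_q\gtrsim2^{j\beta}|\langle g,\psi_\lambda\rangle|.\tag{3}$$

For $f\in\mathcal B^s_{p,\tau}$ we have $b_j\le1$ and

$$k_j(u)\le b_j^p\,(2^{ja}u\epsilon)^{-p}.\tag{4}$$

For $0<t<1$, let $J(t)=\lfloor a^{-1}\log_2(1/t)\rfloor$, so that $J_0=J(\epsilon)$. All coefficients of $f$ above level $J(t)$ are smaller than $t$ in absolute value. If $\lambda\in\Lambda_{J(t)}$, then $t\psi_\lambda\in\mathcal B^s_{p,\tau}$. Moreover,

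$$t\,2^{J(t)\beta}\asymp2^{-J(t)(a-\beta)}\asymp t^{2\alpha}.\tag{5}$$

Since $a>d/2$, we have $J_0\le J_*$ for large $n$. Also $\sum_jw_j\le1$, and $w_j\ge2(\log n)^{-3}$ for $j\le J_*$ and large $n$.

**Remainders.** For fixed $x,y>0$, the numbers $r_j$ of Lemma 1 satisfy

$$\sum_{j\le J_*}2^{jx}r_j^y\le(\log n)^{O(1)}.\tag{6}$$

When $q\ge q^*$ we have $\alpha<1/2$, so $\epsilon(\log n)^{O(1)}=o(n^{-\alpha})$.

## B Discovery and Error Counts

**Proof of Lemma 1.** Round $0$ and the refit use at most $m$ queries each. A level that is open in round $i+1$ has at most $K_{j,i}$ surviving indices. That round therefore uses at most

$$\sum_jK_{j,i}\,C_02^{-jd}\,mD^{i+1}\le C_0m2^{-i-1}$$

queries. The total is at most $(C_0+2)m\le n/2$.

(a) If $2^{jd}<\log^9n$, then $|S_j|\le|\Lambda_j|\le r_j$. Assume therefore that $2^{jd}\ge\log^9n$. Since $(2D)^{I+1}\le D^4\log^4n$, we have $K_{j,i}\ge D^{-4}\log^2n$ for all $i\le I$.

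Let $F_i$ count the nulls that start in $S_j$ and satisfy $|\widehat\theta_{\lambda,i}|\ge h_j\epsilon$. By (1) and the inequality $D^i\ge i+1$,

$$\mathbb EF_i\le2C_02^{jd}\rho_j(A\rho_j/\pi_j)^{-D^i}\le2C_0\pi_j2^{jd}A^{-i-1}\le K_{j,i}/4.$$

The first of these inequalities also gives $\mathbb P(F_I>0)\le2C_0nA^{-\log^2n}$.

Split $F_i$ over the $\chi$ independent classes and apply Hölder's inequality, as in [21]. This gives $\mathbb Ee^{F_i/\chi}\le\exp((e-1)\mathbb EF_i/\chi)$. By Markov's inequality,

$$\mathbb P(F_i>K_{j,i}/2)\le\exp\big(-K_{j,i}/(15\chi)\big).$$

Hence the event

$$\mathcal E=\{F_I=0\text{ and }F_i\le K_{j,i}/2\text{ for all }i\le I\}$$

fails with probability at most $e^{-c'\log^2n}$, for some constant $c'>0$.

Suppose that $\mathcal E$ holds. If level $j$ closes in round $i$, then $|S_j|>K_{j,i}\ge2F_i$, so at least half of $S_j$ is non-null. If the level never closes, then $S_j$ contains no nulls. In either case, $|S_j|$ is at most twice the number of non-nulls that started in $S_j$. That number has mean $\rho_jk_j(h_j/2)$. Outside $\mathcal E$, use $|S_j|\le C_0n$. This proves (a) with $c=c'/2$.

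(b) On $G_\lambda$, every estimate exceeds $|\theta_\lambda|/2\ge h_j\epsilon$ in absolute value, so $\lambda$ is never deleted. Since $z^2/4\ge h_j^2\ge4\log32$, (1) gives

$$\mathbb P(G_\lambda^c)\le\sum_{i\ge0}2e^{-(i+1)z^2/4}\le4e^{-z^2/4}\le\tfrac12.\qquad∎$$

From now on, let $e_\lambda=\langle\widehat f-f,\psi_\lambda\rangle$ and $\nu_j(u)=\mathbb E|\{\lambda\in\Lambda_j:|e_\lambda|>u\epsilon\}|$.

**Lemma 3.** *If $j\le J_*$ and $\rho_j=1$, then for all $u>0$,*

$$\nu_j(u)\le k_j(u)\mathbf 1\{u\le2h_j\}+8e^{-u^2/4}\big(k_j(h_j/2)+r_j\big).$$

*Proof.* The refit is independent of $S_j$. By (1) and Lemma 1(a), the indices in $S_j$ contribute at most $2e^{-u^2}(2k_j(h_j/2)+r_j)$.

An index outside $S_j$ has $e_\lambda=-\theta_\lambda$, so these indices contribute at most $k_j(u)$. If $u>2h_j$, Lemma 1(b) improves this to $4e^{-u^2/4}k_j(u)\le4e^{-u^2/4}k_j(h_j/2)$. ∎

## C Proof of Lemma 2

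Call a cube $Q\in\bigcup_{l\in\mathcal L}\mathcal D_l$ *heavy* if it receives more than $8n|Q|$ queries, where $|Q|$ is its volume. The maximal heavy cubes are disjoint and receive at most $n$ queries in total. So the union of all heavy cubes has volume at most $1/8$. By assumption, the union of all output cubes also has volume at most $1/8$.

Let $E_x$ be the event that $x$ lies in a heavy cube or an output cube. By Fubini's theorem,

$$\int\mathbb P_{f_0}(E_x)\,dx\le\tfrac14.\tag{7}$$

Fix $x$. Let $Q_l\in\mathcal D_l$ be the cube containing $x$, and put $\phi_l=t\psi_{Q_l}$. Then $\|\phi_l\|_\infty\le C_1t2^{ld/2}$. Halt the algorithm just before it makes a query that would make some $Q_l$, $l\in\mathcal L$, heavy. The halted transcript, together with the algorithm's internal randomness, determines whether $E_x$ occurs.

For bounded $\phi$, the likelihood ratio of the halted transcript under $f_0+\phi$ relative to $f_0$ is

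$$Z(\phi)=\exp\sum_{r}\Big(\phi(X_r)\big(Y_r-f_0(X_r)\big)-\tfrac12\phi(X_r)^2\Big).$$

The sum runs over the queries made before halting, and $\mathbb E_{f_0}Z(\phi)=1$. Expanding the square gives

$$Z(\phi_l)Z(\phi_{l'})=Z(\phi_l+\phi_{l'})\exp\sum_r\phi_l(X_r)\phi_{l'}(X_r).$$

Suppose $l\le l'$. Only queries in $Q_{l'}$ contribute to the last sum, and there are at most $8n2^{-l'd}$ of them. So, with $y=8C_1^2nt^2\le\frac12\log L$, we have on every sample path

$$\sum_r\phi_l(X_r)\phi_{l'}(X_r)\le y\,2^{-|l-l'|d/2}\le y\,2^{-|l-l'|/2}.$$

Let $\bar Z=L^{-1}\sum_lZ(\phi_l)$. By convexity, $e^{y\gamma}-1\le\gamma e^y$ for $0\le\gamma\le1$. Therefore

$$\mathbb E_{f_0}(\bar Z-1)^2\le\frac{e^y}{L^2}\sum_{l,l'}2^{-|l-l'|/2}\le\frac{6}{\sqrt L}\le\frac1{16}.$$

The mixture of the halted experiments is thus within total variation $\frac12\mathbb E_{f_0}|\bar Z-1|\le\frac18$ of the halted experiment under $f_0$. Since $\{Q_l\in\widehat S_l\}\subseteq E_x$,

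$$\frac1L\sum_{l}\mathbb P_{f_0+\phi_l}(Q_l\in\widehat S_l)\le\mathbb P_{f_0}(E_x)+\frac18.$$

Integrating over $x$ and using (7) gives (2). ∎

## D Proof of Theorem 1

**Upper bound.** We first allow any admissible deterministic weights, with $\rho_j=1$. Take $t$ with $\epsilon\le t\le\epsilon\min_jh_j/2$, and put $J=J(t)$. Since $q\beta>ap$, we can fix a finite $\kappa$ with $ap/\beta<\kappa\le q$. Note that $\kappa>p$, because $a>\beta$.

For $j\le J$, Lemma 3 and (4) give

$$\mathbb E\|e_j\|_\kappa^\kappa=\epsilon^\kappa\int_0^\infty\kappa u^{\kappa-1}\nu_j(u)\,du\lesssim(h_j\epsilon)^{\kappa-p}2^{-jap}+\epsilon^\kappa r_j.$$

Moreover, $\mathbb E\|e_j\|_q\le(\mathbb E\|e_j\|_\kappa^\kappa)^{1/\kappa}$, including when $q=\infty$.

For $J<j\le J_*$ we have $k_j(h_j/2)=0$, so $\mathbb E|S_j|\le r_j$. Hence

$$\mathbb E\|e_j\|_q\le\|\theta_j\|_p+\mathbb E\sum_{\lambda\in S_j}|\widehat\theta'_\lambda-\theta_\lambda|\le2^{-ja}+2\epsilon r_j.$$

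For $j>J_*$ we have $\|e_j\|_q\le2^{-ja}$. Summing over levels with (3), (5) and (6) gives

$$\mathbb E\|\widehat f-f\|_q\lesssim\sum_{j\le J}2^{j(\beta-ap/\kappa)}(h_j\epsilon)^{1-p/\kappa}+t^{2\alpha}.\tag{8}$$

Now take $\pi_j=w_j$ and $t=\epsilon$. Then $J=J_0$ and $h_j\lesssim1+|j-J_0|$. Since $\beta-ap/\kappa>0$, the sum in (8) is

$$\lesssim2^{J_0(\beta-ap/\kappa)}\epsilon^{1-p/\kappa}\asymp\epsilon^{2\alpha}\asymp n^{-\alpha}.$$

**Lower bound.** This is the usual hidden-bump argument, and it applies in every zone. Let $t=c_1n^{-1/2}$ and $l=J(t)-l_0$. Under $f=0$, some $Q\in\mathcal D_l$ receives at most $n2^{-ld}$ queries in expectation. By the chain rule,

$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_{t\psi_Q})\le\tfrac12C_1^2t^2n=\tfrac1{32}.$$

Both $0$ and $t\psi_Q$ lie in the ball, and their $L_q$ distance is $\gtrsim t^{2\alpha}$ by (3) and (5). Le Cam's two-point inequality gives $R_n\gtrsim n^{-\alpha}$. ∎

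## E Proof of Theorem 2

**Upper bound.** We derive an inequality that holds for $q=q^*$ and any $\tau$. The weights may be random, provided that they are chosen before the run. Take $\rho_j=1$ and set

$$v_j(u)=2^{jap}\epsilon^pk_j(u)\le b_j^pu^{-p},\qquad B=\sum_{j\le J_*}b_j^p.$$

Apply Lemma 3 conditionally on the weights. Since $q\beta=ap$ and $h_j\ge2$,

$$\sum_{j\le J_*}2^{jq\beta}\nu_j(u)\le\epsilon^{-p}\sum_{j\le J_*}v_j(u)\,\mathbb P(2h_j\ge u)+8e^{-u^2/4}\Big(\epsilon^{-p}B+\sum_{j\le J_*}2^{jap}r_j\Big).$$

The levels above $J_*$ contribute $\lesssim2^{-J_*(a-\beta)}\lesssim\epsilon^{2\alpha}$ to the risk. For the other levels, use Lemma 4(a) of Appendix I, Jensen's inequality and (6). As $1-p/q=2\alpha$, we obtain

$$\mathbb E\|\widehat f-f\|_q\lesssim\epsilon^{2\alpha}\bigg[1+B^{1/q}+\int_0^\infty\Big(\sum_{j\le J_*}v_j(u)\,\mathbb P(2h_j\ge u)\Big)^{1/q}du\bigg].\tag{9}$$

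With equal weights, $h_j=h\asymp\sqrt{\log\log n}$. The integral is then at most

$$B^{1/q}\int_0^{2h}u^{-p/q}\,du\lesssim B^{1/q}h^{2\alpha}.$$

For $\tau\ge p$, Hölder's inequality gives $B\le(J_*+1)^{1-p/\tau}$. This proves the upper bound.

**Lower bound.** Since $p<\infty$, we can fix $\gamma_1,\gamma_2$ with $\frac1{2s+d}<\gamma_1<\gamma_2<\frac1{2a}$. Let $\mathcal L=\{l:n^{\gamma_1}\le2^l\le n^{\gamma_2}\}$, so that $L=|\mathcal L|\asymp\log n$. Put

$$t=c_1\sqrt{\frac{\log L}n},\qquad N_l=\tfrac12L^{-p/\tau}\big(2^{(l+l_0)a}\,t\big)^{-p}.$$

Note that $ap+d=p(2s+d)/2$. By the choice of $\gamma_1$ and $\gamma_2$, there is an $\eta>0$ such that, for large $n$,

$$n^\eta\le N_l\le\tfrac12n^{-\eta}2^{ld}\qquad\text{for all }l\in\mathcal L.\tag{10}$$

The same $\eta$ works for every $t$ between $n^{-1/2}$ and $n^{-1/2}\log n$.

*The prior.* For each $l\in\mathcal L$, mark every $Q\in\mathcal D_l$ independently with probability $N_l2^{-ld}$. Let $f=t\sum_{Q\text{ marked}}\psi_Q$.

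Let $\mathcal F$ be the finite set of such functions that have at most $2N_l$ marks in $\mathcal D_l$ for every $l$. Each of them has $b_{l+l_0}\le L^{-1/\tau}$ for $l\in\mathcal L$ and vanishes on the other levels, so $\mathcal F\subseteq\mathcal B^s_{p,\tau}$. By a Chernoff bound, $\mathbb P(f\notin\mathcal F)\le Le^{-n^\eta/3}$.

*Decoding.* Given any estimator $\widehat f$, let $\widetilde f$ be a nearest element of $\mathcal F$ in $L_q$. If $f\in\mathcal F$, then $\|\widetilde f-f\|_q\le2\|\widehat f-f\|_q$. Let $\widehat S_l$ be the set of marks of $\widetilde f$ in $\mathcal D_l$. By (10), these sets satisfy the size condition of Lemma 2 for large $n$.

*Missed marks.* Let $T_l$ count the marked cubes of $\mathcal D_l$ that are not in $\widehat S_l$, and put $T=L^{-1}\sum_lT_l/N_l$. Then

$$1-\mathbb ET=\frac1L\sum_l2^{-ld}\sum_{Q\in\mathcal D_l}\mathbb P(Q\in\widehat S_l\mid Q\text{ marked}).$$

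Given that $Q$ is marked, $f$ has the law of $f_0+t\psi_Q$, where $f_0$ is drawn from the prior conditioned on $Q$ being unmarked. That conditioning event has probability at least $1-n^{-\eta}$. Therefore

$$\mathbb P(Q\in\widehat S_l\mid Q\text{ marked})\le(1-n^{-\eta})^{-1}\,\mathbb E_{f_0\sim\text{prior}}\,\mathbb P_{f_0+t\psi_Q}(Q\in\widehat S_l).$$

Applying (2) for each $f_0$ gives $\mathbb ET\ge0.6$ for large $n$.

We always have $T\le\max_l2^{ld}\le n$, so $\mathbb E[T\mathbf 1\{f\in\mathcal F\}]\ge1/2$ for large $n$. When $f\in\mathcal F$ we have $T\le2$, and hence $T^{1/q}\ge T/2$. Thus $\mathbb E[T^{1/q}\mathbf 1\{f\in\mathcal F\}]\ge1/4$.

*The loss.* By Lemma 4(b) and the identity $q\beta=ap$,

$$\|\widetilde f-f\|_q^q\gtrsim t^q\sum_l2^{(l+l_0)ap}\,T_l=\tfrac12t^{q-p}L^{1-p/\tau}\,T.$$

Take $q$-th roots, and then expectations on the event $\{f\in\mathcal F\}$. This gives

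$$\max_{f\in\mathcal F}\mathbb E_f\|\widehat f-f\|_q\gtrsim t^{2\alpha}L^{(1-p/\tau)/q},\tag{11}$$

which is the claimed bound. ∎

## F Proof of Theorem 3

The lower bound was proved in Appendix D. For the upper bound, note first that $\tau<p$ implies $B\le\sum_jb_j^\tau\le1$.

**The pilot run.** Run Algorithm 1 with $\rho_j=\pi_j=w_j$. All its thresholds equal $h_0=2\sqrt{\log A}$. Put $u_0=2h_0$ and $v_j=v_j(u_0)\le b_j^p$. From the final sets $S_j$ of this run, define

$$\widehat v_j=2^{jap}\epsilon^p|S_j|/w_j,\qquad\widehat V=\sum_{j\le J_*}\widehat v_j.$$

Lemma 1(a), (4) and (6) give $\mathbb E\widehat V\le2B+\epsilon^p(\log n)^{O(1)}\le3$ for large $n$.

We claim that

$$v_j\,\mathbb P(\widehat v_j<v_j/4)\lesssim w_j^2.\tag{12}$$

This is trivial if $v_j=0$, which is the case for all $j>J_0$. Otherwise, let $W_j$ count the $\lambda\in\Lambda_j$ that have $|\theta_\lambda|>u_0\epsilon$, start in $S_j$, and satisfy $G_\lambda$. By Lemma 1(b), $|S_j|\ge W_j$ and $\mathbb EW_j\ge w_jk_j(u_0)/2$.

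Each indicator in $W_j$ is correlated with at most $\chi$ of the indicators, so $\mathrm{Var}\,W_j\le\chi\,\mathbb EW_j$. The event $\widehat v_j<v_j/4$ forces $W_j<\mathbb EW_j/2$. By Chebyshev's inequality,

$$v_j\,\mathbb P(\widehat v_j<v_j/4)\le\frac{8\chi\,v_j}{w_jk_j(u_0)}\le\frac{8\chi\,2^{-(J_0-j)ap}}{w_j}\lesssim w_j^2.$$

This proves (12).

**The main run.** Run Algorithm 1 again on fresh samples, with $\rho_j=1$ and

$$\pi_j=\frac{w_j}2+\frac{\widehat v_j}{2(1+\widehat V)}.$$

These weights are admissible, and the two runs together use at most $n$ queries.

Let $0<\zeta\le1$. If $\pi_j\le\zeta$, then $w_j\le2\zeta$ and $\widehat v_j\le2\zeta(1+\widehat V)$. At least one of the following must then hold:

$$\widehat V>\zeta^{-1/2},\qquad\widehat v_j<v_j/4,\qquad v_j\le16\sqrt\zeta.$$

For the first, use Markov's inequality and $\sum_jv_j\le1$. For the second, use (12) and $w_j\le2\zeta$. For the third, use $\sum_jv_j^{\tau/p}\le1$. Together these give

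$$\sum_jv_j\,\mathbb P(\pi_j\le\zeta)\lesssim\sqrt\zeta+\zeta+\zeta^{(1-\tau/p)/2}\lesssim\zeta^{(1-\tau/p)/2}.$$

For $u\ge u_0$ we have $v_j(u)\le v_j$. The event $2h_j\ge u$ is the event $\pi_j\le\zeta$ with $\zeta=Ae^{-u^2/16}\le1$. So the integrand in (9) is $\lesssim e^{-cu^2}$ for $u\ge u_0$, with $c>0$ because $\tau<p$. For $u<u_0$ it is at most $u^{-p/q}$.

The integral in (9) is therefore bounded by a constant, and the risk is $\lesssim\epsilon^{2\alpha}\asymp n^{-\alpha}$. ∎

## G Proof of Theorem 4

(a) With equal weights, $h_j=h\asymp\sqrt{\log\log n}$. Apply (8) with $t=h\epsilon/2$. The sum is geometric, so by (5) the risk is $\lesssim t^{2\alpha}\asymp(\log\log n/n)^\alpha$.

(b) Let $L=\lceil\sqrt{\log n}\,\rceil$ and $t=c_1\sqrt{(\log L)/n}$. For $s\in[s_1,s_2]$, put

$$l(s)=\lfloor a(s)^{-1}\log_2(1/t)\rfloor-l_0.$$

Then $l(s)\asymp\log n$ uniformly in $s$. Each value of $l(\cdot)$ is taken on an interval of length $O(1/\log n)$.

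Given an estimator $\widehat f$ and a value $l$ of $l(\cdot)$, let $\widehat S_l$ consist of one cube $Q\in\mathcal D_l$ that maximizes $\langle\widehat f,\psi_Q\rangle$. For large $n$, these singletons satisfy the size condition of Lemma 2. Call $l$ *easy* if

$$2^{-ld}\sum_{Q\in\mathcal D_l}\mathbb P_{t\psi_Q}(Q\in\widehat S_l)>\tfrac38.$$

By Lemma 2 with $f_0=0$, fewer than $L$ values are easy. Hence the set of $s$ for which $l(s)$ is easy has measure $O(L/\log n)=O(1/\sqrt{\log n})$.

For any other $s$, some $Q\in\mathcal D_{l(s)}$ has $\mathbb P_{t\psi_Q}(Q\notin\widehat S_{l(s)})\ge5/8$. The function $f=t\psi_Q$ lies in $\mathcal B^s_{p,\tau}$. When $Q\notin\widehat S_{l(s)}$, some coefficient of $\widehat f-f$ at level $l(s)+l_0$ has absolute value at least $t/2$. By (3) and (5), the loss is then $\gtrsim t^{2\alpha(s)}$, uniformly in $s\in[s_1,s_2]$. ∎

## H Passive Designs and the Dense Zone

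The following bounds are of classical type [1, 2]. We include a proof so that the comparison in Table 1 covers every passive design.

**Theorem 5 (Passive designs).** *If $q\ge q^*$, then $R_n^{\rm pas}\gtrsim(\log n/n)^\alpha$. If $q=q^*$, then also $R_n^{\rm pas}\gtrsim(\log n/n)^\alpha(\log n)^{(1-p/\tau)/q}$.*

*Proof.* Fix $\eta>0$ and let $t=c_1\sqrt{\eta(\log n)/n}$. Suppose a passive algorithm outputs $\widehat S_l\subseteq\mathcal D_l$ with $|\widehat S_l|\le n^{-\eta}2^{ld}$, and condition on its design.

At most one eighth of the cubes in $\mathcal D_l$ are heavy. For any other cube $Q$, the calculation of Appendix C gives $\mathbb E_{f_0}Z(t\psi_Q)^2\le n^{\eta/2}$. By the Cauchy–Schwarz inequality,

$$\mathbb P_{f_0+t\psi_Q}(Q\in\widehat S_l)\le\big(n^{\eta/2}\,\mathbb P_{f_0}(Q\in\widehat S_l)\big)^{1/2}.$$

By Jensen's inequality, the average of the left side over all $Q\in\mathcal D_l$ is at most $\frac18+n^{-\eta/4}$, which is at most $\frac38$ for large $n$. So (2) holds for this larger $t$, separately for each $l$.

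For the first claim, choose $\eta<d/(2a)$ and $l=J(t)-l_0$, and use the singleton decoder of Appendix G. It gives risk $\gtrsim t^{2\alpha}$. For the second claim, choose $\eta$ as in (10) and repeat the proof of (11) with the present $t$. ∎

In the dense zone, a regular grid attains $n^{-s/(2s+d)}$ [4]. The standard single-scale argument shows that no active design does better.

Let $t=c_1n^{-1/2}$. Choose $l$ with $2^l\asymp n^{1/(2s+d)}$ so that all the functions $t\sum_{Q\in\mathcal D_l}\omega_Q\psi_Q$ with $\omega_Q\in\{0,1\}$ lie in the ball. For each $\omega$, the KL divergence caused by flipping one bit is at most $1/32$ on average over $Q$. By Assouad's lemma and Pinsker's inequality, rounding the coefficients of $\widehat f$ gets a constant fraction of the bits wrong on average. Each wrong bit forces $\int_Q|\widehat f-f|\gtrsim t2^{-ld/2}$. Hence

$$R_n\gtrsim t\,2^{ld/2}\asymp n^{-s/(2s+d)}.$$

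## I Technical Lemmas

Part (a) below is a form of an inequality of Temlyakov [18]. Part (b) is a standard embedding.

**Lemma 4.** *Let $2\le q<\infty$.*

*(a) For every finitely supported sequence $(e_\lambda)$,*

$$\Big\|\sum_\lambda e_\lambda\psi_\lambda\Big\|_q\lesssim\int_0^\infty\Big(\sum_j2^{jq\beta}\,\big|\{\lambda\in\Lambda_j:|e_\lambda|>u\}\big|\Big)^{1/q}du.$$

*(b) For every $g\in L_q$,*

$$\sum_j2^{jq\beta}\sum_{\lambda\in\Lambda_j}|\langle g,\psi_\lambda\rangle|^q\lesssim\|g\|_q^q.$$

*Proof.* (a) Let $\Gamma$ be a finite set of indices. At any point $x$, at most $C_0$ wavelets of level $j$ are nonzero, and each is at most $C_02^{jd/2}$ in absolute value. A geometric sum is bounded by a constant times its largest term, so

$$\Big(\sum_{\lambda\in\Gamma}|\psi_\lambda(x)|\Big)^q\lesssim\sum_j\sum_{\lambda\in\Gamma\cap\Lambda_j}2^{jdq/2}\,\mathbf 1\{x\in U_\lambda\}.$$

Since $U_\lambda$ has volume at most $C_02^{-jd}$, integrating gives

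$$\Big\|\sum_{\lambda\in\Gamma}|\psi_\lambda|\Big\|_q^q\lesssim\sum_j2^{jq\beta}|\Gamma\cap\Lambda_j|.$$

Now apply Minkowski's integral inequality to the pointwise bound

$$\Big|\sum_\lambda e_\lambda\psi_\lambda\Big|\le\int_0^\infty\sum_{\lambda:|e_\lambda|>u}|\psi_\lambda|\,du.$$

(b) Give each $\lambda\in\Lambda_j$ mass $2^{-jd}$, and consider the map $g\mapsto(2^{jd/2}\langle g,\psi_\lambda\rangle)_\lambda$. By Parseval's identity it is an isometry from $L_2$ to the weighted space $\ell_2$. By (W1) it has norm at most $C_0^2$ from $L_\infty$ to $\ell_\infty$. By the Riesz–Thorin theorem it is bounded from $L_q$ to the weighted space $\ell_q$, which is the claim. ∎
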